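\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\so}{\sigma^2_{\operatorname{opt}}}
\newcommand{\bs}{\boldsymbol}

\title{Second order efficiency of weighted rank-based estimators for Sobol index inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average of the lagged rank estimators of a first order Sobol index is known to reach the efficiency bound, up to an unspecified vanishing term. We determine how small this term can be. For a weighted version of the average, we compute its exact equivalent under Sobolev smoothness of any order $s>1/4$. We then prove a second order efficiency bound, valid for all estimators with a given maximal bias, and show that suitable weights attain it, constant included. The optimal excess of the normalized mean square error has order $n^{-(4s-1)/(4s+1)}$. With one derivative this is $n^{-3/5}$, whereas equal weights give $n^{-1/3}$. When $s\le1$ is unknown and the noise is sub-Gaussian, data-driven weights lose only a logarithmic factor, which cannot be avoided.
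\end{abstract}

\textbf{Keywords:} Sensitivity analysis, rank statistics, second order efficiency, bias-variance trade-off

\section{Introduction}

In global sensitivity analysis, the importance of an input $X$ for a square integrable output $Y$ is measured by the Sobol index $S=\var(\E(Y|X))/\var(Y)$. Write $\Phi(X)=\E(Y|X)$ and $V(X)=\var(Y|X)$. The nonparametric ingredient of $S$ is $\eta=\E\,\Phi^2(X)$, and the efficiency bound for its estimation from an iid sample is \cite{DG,KLRN}
$$\so=4\,\E\big(\Phi^2(X)V(X)\big)+\var\big(\Phi^2(X)\big).$$
Two families of methods reach this bound.
\begin{itemize}
\item Some start from a nonparametric fit of the regression function or of the density, and then correct its bias \cite{DS,DG,DH}.
\item Others use only the ranks of the inputs. The estimator of \cite{GGKL}, inspired by \cite{Cha} and studied further in \cite{CGP}, is not efficient in general. Klein and Rochet \cite{KR} proved that the average $\widehat\eta^{(k)}_{\rm av}$ of its first $k$ lagged versions satisfies $n\var(\widehat\eta^{(k)}_{\rm av})\to\so$, if $\Phi$ and $V$ are bounded and Lipschitz and $k$ grows slowly.
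\end{itemize}

These are first order results. The proof in \cite{KR} gives $\so+\E V^2(X)/k+o(1)$, with a remainder that is not compared to $1/k$. The same is true of the expansion obtained in \cite{BRACE} for a block version of Chatterjee's coefficient, where data-driven tuning for the second order risk is left open. Such results cannot rank efficient estimators, or tell how many lags should be used and with which weights.

We answer these questions for $\eta$. Under weaker conditions than in \cite{KR}, we obtain the exact second term in the variance of a weighted average of lags. Our main result, Theorem \ref{th:main}, states that on a Sobolev ball of order $s$ and radius $L$, the smallest worst-case value of $n\var(T)-\so$ among \emph{all} estimators $T$ with bias at most $\beta$ is equivalent to
$$\frac{16s^2}{\pi(2s+1)(4s+1)}\ \frac{\sup\E V^2(X)}{n}\ \Big(\frac{L^2}{2\beta}\Big)^{1/(2s)},$$
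and that weighted rank estimators achieve it. We deduce the optimal second order rate in quadratic mean, and we construct an adaptive estimator.

The closest second order results that we know of concern a constant residual variance. There, the exponent $(4s-1)/(4s+1)$ goes back to Hall and Marron \cite{HM}, and expansions for combinations of lagged differences are given in \cite{TMW}. Weights of the shape used below were found by Donoho and Nussbaum \cite{DN} in the white noise model, where they are minimax among quadratic estimators. Exact bias-variance trade-offs are due to Low \cite{Low} for linear functionals in Gaussian models (see also \cite{DSH}), and our local formulation follows \cite{DGT}. What is new here is a sharp constant against all estimators, for a term that lies below the parametric one, with an unknown input distribution and heteroscedastic noise.

Section \ref{sec:def} introduces the estimators and Section \ref{sec:th} states the results. The constants are evaluated on an example in Section \ref{sec:num}. All proofs are in the Appendix.

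\section{Weighted rank estimators of Sobol indices}\label{sec:def}

Let $(X_i,Y_i)_{i\le n}$ be an iid sample with real inputs. Denote by $Y_{(1)},\dots,Y_{(n)}$ the outputs listed by increasing input, ties being broken at random. The estimators of \cite{KR} are
$$\widehat\eta^{(\ell)}=\frac1{n-\ell}\sum_{i=1}^{n-\ell}Y_{(i)}Y_{(i+\ell)},\qquad \widehat\eta^{(k)}_{\rm av}=\frac1k\sum_{\ell=1}^k\widehat\eta^{(\ell)}.$$
They are invariant under increasing transformations of $X$, so we measure regularity on the quantile scale. If $Q$ is the quantile function of $X$, set $\phi=\Phi\circ Q$ and $v=V\circ Q$. By the randomized probability transform, $X_i=Q(U_i)$ where the $U_i$ are uniform on $[0,1]$, $\E(Y_i|U_i)=\phi(U_i)$, $\var(Y_i|U_i)=v(U_i)$, and the sample is sorted according to the $U_i$.

Let $e_0=1$ and $e_p(u)=\sqrt2\cos(\pi pu)$ for $p\ge1$. For $f\in L^2[0,1]$, put
$$\theta_p(f)=\int_0^1fe_p,\qquad |f|_s^2=\sum_{p\ge1}(\pi p)^{2s}\theta_p(f)^2 .$$
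Thus $|f|_1^2=\int f'^2$. For $s<3/2$ this is the usual Sobolev scale, while larger values of $s$ also involve boundary conditions on odd derivatives. We assume that, for some $s>1/4$ and $M>0$,
\begin{equation}\label{A}\tag{A}
\|\phi\|_\infty,\ \|v\|_\infty,\ |\phi|_s,\ |v|_s\ \le M .
\end{equation}
In \cite{KR}, $\Phi$ and $V$ are bounded and Lipschitz, and the range of the inputs is square integrable, which forces $\E X^2<\infty$. All these models are covered.

\begin{prop}\label{prop:incl}
Let $\Phi$ and $V$ be bounded and Lipschitz. Then \eqref{A} holds, for a suitable $M$, with any $s<1/3$ if $\E X^2<\infty$, with any $s<1/2$ if $X$ is bounded, and with $s=1$ if $X$ lives on an interval where it has a density bounded away from zero.
\end{prop}

We call \emph{window} an even $C^\infty$ function $w:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and equals $1$ on some interval $[-x_0,x_0]$ with $x_0>0$. Such flat-top windows are classical in spectral estimation \cite{PR}. For a real number $m\in[1,n]$, define
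$$\lambda(t)=\frac12\sum_{p\in\mathbb Z}w(p/m)\cos(\pi pt),$$
$$K(u,u')=\lambda(u-u')+\lambda(u+u')=\sum_{p\ge0}w(p/m)e_p(u)e_p(u').$$
With $t_i=(i-\frac12)/n$, $W_{ij}=K(t_i,t_j)/n$ and $Y_{(n+1)}=Y_{(1)}$, the weighted rank estimator is
$$\widehat\eta_m=\frac1n\sum_{i\ne j}W_{ij}Y_{(i)}Y_{(j)}+\frac1n\sum_{i=1}^nW_{ii}Y_{(i)}Y_{(i+1)} .$$
In the first sum, the term $\lambda(u-u')$ contributes $\sum_\ell 2n^{-2}(n-\ell)\lambda(\ell/n)\,\widehat\eta^{(\ell)}$, a combination of roughly $n/m$ lags. The term $\lambda(u+u')$ reflects the sample at both ends. The second sum moves the weight of lag zero to lag one. After sorting, $\widehat\eta_m$ is computed by fast cosine transforms in $O(n\log n)$ operations. We take $m=m(n)$ such that
\begin{equation}\label{B}\tag{B}
n^{1/(2s+1)}\ll m\ll n,
\end{equation}
where $a_n\ll b_n$ means $a_n=o(b_n)$.

\section{Theoretical results}\label{sec:th}

We begin with the second order behavior of equal weights.

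\begin{prop}\label{prop:equal}
Let $\phi$ and $v$ be Lipschitz and $c_\phi=\eta-\frac12(\phi^2(0)+\phi^2(1))$. Uniformly in $k\le\sqrt n$,
$$n\,\E\big(\widehat\eta^{(k)}_{\rm av}-\eta\big)^2=\so+\frac{\E V^2(X)}k+\frac{c_\phi^2k^2}{4n}+O\Big(\frac kn\Big).$$
\end{prop}

The conditions of \cite{KR} require $k=o(\sqrt n)$. Hence, unless $c_\phi$ or $V$ vanishes, the excess over $\so$ is at best of order $n^{-1/3}$, however smooth the model is. Their rule of thumb $k=\lfloor n^{1/3}\rfloor$ achieves this order. The weighted estimator has no such limitation. Below, $\psi_i=2\Phi(X_i)Y_i-\Phi^2(X_i)-\eta$ is the efficient influence function, whose variance is $\so$.

\begin{prop}\label{prop:exp}
Fix a window and assume \eqref{B}. Uniformly over the distributions satisfying \eqref{A},
\begin{align}
n\var(\widehat\eta_m)&=\so+\frac{2m}n\Big(\E V^2(X)\int_0^1w^2+o(1)\Big),\label{eq:var}\\
\E\,\widehat\eta_m&=\eta-\sum_{p\ge1}\big(1-w(p/m)\big)\theta_p(\phi)^2+o\big(m^{-2s}+n^{-1}\big),\label{eq:bias}
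\end{align}
and
\begin{equation}\label{eq:lin}
\E\Big(\widehat\eta_m-\eta-\frac1n\sum_{i=1}^n\psi_i\Big)^2=O\Big(m^{-4s}+\frac m{n^2}\Big).
\end{equation}
\end{prop}

No moment of $Y$ beyond the second is needed. By \eqref{eq:lin}, the estimator is asymptotically linear with the efficient influence function when $m\gg n^{1/(4s)}$.

We now compare $\widehat\eta_m$ with arbitrary estimators. Fix $s>1/4$, $L>0$, $r>0$ and two cosine polynomials $\phi_0$ and $v_0\ge0$. Let $\mathcal P$ be the set of distributions of $(X,Y)$ such that
$$|\phi-\phi_0|_s\le L,\qquad \|\phi-\phi_0\|_\infty,\ \|v-v_0\|_\infty,\ |v-v_0|_s\ \le r .$$
The choice $\phi_0=v_0=0$, $L=r=M$ gives the whole class \eqref{A}. Small values of $L$ and $r$ give a neighborhood of a fixed model. Put $\tau^2=\sup_{\mathcal P}\E V^2(X)=\int(v_0+r)^2$ and
$$\kappa_s=\int_0^1(1-x^{2s})^2dx=\frac{8s^2}{(2s+1)(4s+1)},\qquad \mathcal V_n(\beta)=\frac{2\kappa_s\tau^2}{\pi n}\Big(\frac{L^2}{2\beta}\Big)^{1/(2s)}.$$

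\begin{theorem}\label{th:main}
Let $n^{-\min(2s,1)}\ll\beta_n\ll n^{-2s/(2s+1)}$. Then
$$\inf_T\ \sup_{\mathcal P}\big(n\var(T)-\so\big)=\big(1+o(1)\big)\,\mathcal V_n(\beta_n),$$
where the infimum runs over all estimators such that $\sup_{\mathcal P}|\E T-\eta|\le\beta_n$. The same equivalent holds if $T$ is further required to be a weighted rank estimator plus a deterministic constant.
\end{theorem}

The bound is approached by windows close to $(1-|x|^{2s})_+$, with $m$ close to $\pi^{-1}(L^2/2\beta_n)^{1/(2s)}$. So, for this criterion, nothing is gained at second order by using the values of the inputs or non-quadratic functions of the outputs.

For the mean square error, write
$$\mathcal R_n(T,\mathcal P)=\sup_{\mathcal P}\big(n\,\E(T-\eta)^2-\so\big).$$

\begin{coro}\label{cor}
Let $C_*=(4s+1)\big(L^2/2\big)^{\frac2{4s+1}}\big(\kappa_s\tau^2/(2\pi s)\big)^{\frac{4s}{4s+1}}$. With an infimum over all estimators,
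$$\frac{C_*}2+o(1)\ \le\ n^{\frac{4s-1}{4s+1}}\inf_T\mathcal R_n(T,\mathcal P)\ \le\ C_*+o(1).$$
The upper bound is achieved by shifted weighted rank estimators.
\end{coro}

The best $m$ depends on $s$. To remove this dependence we threshold dyadic increments, as is done for other quadratic functionals \cite{EL,GT}. Fix $M,\nu>0$. Let $\mathcal Q_s$ be the set of distributions that satisfy \eqref{A} and $\E(e^{x(Y-\Phi(X))}|X)\le e^{\nu x^2/2}$ for all real $x$. Set $m_0=(n^2/\log n)^{1/5}$ and $\mathcal M=\{2m_0,4m_0,8m_0,\dots\}\cap[1,n/\log^2n]$, and define
$$\widetilde\eta=\widehat\eta_{m_0}+\sum_{m\in\mathcal M}D_m\big(1-w(D_m/\delta_m)\big),$$
where $D_m=\widehat\eta_m-\widehat\eta_{m/2}$ and $\delta_m=c\,\nu\sqrt{m\log n}/n$. This estimator uses neither $s$ nor $M$.

\begin{theorem}\label{th:adapt}
Let $\rho_n(s)=n^{-\frac{4s-1}{4s+1}}(\log n)^{\frac{4s}{4s+1}}$. If $c$ exceeds a constant depending only on $w$, then $\mathcal R_n(\widetilde\eta,\mathcal Q_s)=O(\rho_n(s))$ for every $s\in(1/4,1]$. Conversely, if $1/4<s<s'\le1$ and $\mathcal R_n(T_n,\mathcal Q_{s'})=O(\rho_n(s'))$, then $\liminf\mathcal R_n(T_n,\mathcal Q_s)/\rho_n(s)>0$.
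\end{theorem}

The logarithmic price of adaptation, found by Efromovich and Low \cite{EL} when no root-$n$ estimator exists, thus reappears in the second order term of the efficient regime.

\section{Numerical analysis}\label{sec:num}

We evaluate the leading terms above; no simulation is involved. Take $X$ uniform on $[0,1]$ and the functions $\Phi(x)=x^2-3x$ and $V(x)=4x^2$ used in \cite{KR}. Then $\E V^2(X)=16/5$, $c_\phi=-3/10$ and $|\phi|_1^2=13/3$. The table shows the excess of $n\,\E(T-\eta)^2$ over $\so$. Its last line is the upper bound of Corollary \ref{cor} with $s=1$, $L^2=13/3$ and $\E V^2(X)$ in place of $\tau^2$, as allowed by \eqref{eq:var}.

\begin{center}
\begin{tabular}{lccc}
Estimator & Leading term & $n=10^4$ & $n=10^6$\\\hline
Equal weights, $k=n^{1/3}$ & $3.22\,n^{-1/3}$ & $0.150$ & $0.032$\\
Equal weights, best $k$ & $1.16\,n^{-1/3}$ & $0.054$ & $0.012$\\
Weighted and shifted & $2.40\,n^{-3/5}$ & $0.010$ & $0.0006$
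\end{tabular}
\end{center}

\section{Conclusion}

Equal weights make the average of lagged rank estimators efficient, but not optimally so. After reflection at the ends of the sample and a suitable weighting, the average has asymptotically the smallest worst-case excess variance that its bias allows, among all estimators of $\eta$. Two points remain open. The constant for the unconstrained mean square error is determined only within a factor two, and adaptation is proved only for $s\le1$ and sub-Gaussian noise.

\section{Appendix}

Let $\mathcal F_n=\sigma(U_1,\dots,U_n)$, $\varepsilon_i=Y_i-\phi(U_i)$ and $\chi=\phi^2-\eta$, so that $\psi_i=2\phi(U_i)\varepsilon_i+\chi(U_i)$. Bold letters denote sorted vectors, such as $\bs Y$, $\bs\varepsilon$ or $\bs f=(f(U_{(i)}))_i$. We write $\langle x,y\rangle_n=n^{-1}\sum x_iy_i$, with norm $\|\cdot\|_n$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms. Constants $C$ do not depend on $n$, on $m$, or on the distribution within the class considered. Standard concentration inequalities are taken from \cite{BLM}.

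Given $\mathcal F_n$, the sorted errors are independent and centered. So for a symmetric matrix $A$ with zero diagonal,
\begin{equation}\label{eq:cv}
n\var\big(\langle\bs Y,A\bs Y\rangle_n\,|\,\mathcal F_n\big)=\frac4n\sum_i\bs v_i(A\bs\phi)_i^2+\frac2n\sum_{i,j}A_{ij}^2\bs v_i\bs v_j .
\end{equation}
This applies to $\widehat\eta_m$ with $A=W+N$, where $N$ is the symmetric matrix such that $y^\top Ny=\sum_iW_{ii}y_i(y_{i+1}-y_i)$, indices being cyclic.

The vectors $(e_p(t_i))_i$, $0\le p<n$, are orthonormal for $\langle\cdot,\cdot\rangle_n$. They are therefore eigenvectors of $W$ with eigenvalues $w(p/m)$. In particular $0\le W\le I$, the rows of $W$ sum to one, and $\|W\|_F^2\le m+1$. Let $T_i=(\operatorname{rank}(U_i)-\frac12)/n$, $f_{ij}=(f(U_i)-f(U_j))^2$ and $B(f,g)=\langle\bs f,(I-W)\bs g\rangle_n$. We shall compare the nonnegative quadratic forms
\begin{align*}
B(f)&:=B(f,f)=\frac1{2n^2}\sum_{i\ne j}K(T_i,T_j)f_{ij},\\
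q(f)&:=\sum_p\big(1-w(p/m)\big)\theta_p(f)^2=\frac12\iint K(u,u')\big(f(u)-f(u')\big)^2du\,du'.
\end{align*}

Let $\|t\|$ be the distance from $t$ to $2\mathbb Z$, and $\omega(t)=m(1+m|t|)^{-4}$. Since the Fourier transform of $w$ is a Schwartz function, Poisson summation gives
\begin{equation}\label{eq:ker}
|\lambda^{(l)}(t)|\le Cm^{l+1}(1+m\|t\|)^{-10},\qquad l=0,1,2 .
\end{equation}
As $\|u+u'\|\ge|u-u'|$ on $[0,1]^2$, we get $|K(u,u')|\le C\omega(u-u')$.

Functions on $[0,1]$ are extended to be even and $2$-periodic. By Parseval's identity,
\begin{equation}\label{eq:par}
\int_{-1}^1\big(f(u+t)-f(u)\big)^2du=8\sum_p\sin^2(\pi pt/2)\,\theta_p(f)^2 .
\end{equation}
Integrating against $\omega$ yields
\begin{equation}\label{eq:E}
\mathcal E(f):=\iint_{[0,1]^2}\omega(u-u')\big(f(u)-f(u')\big)^2\le C\sum_p\min(1,p/m)^2\theta_p(f)^2 .
\end{equation}

\subsection*{Technical lemmas}

\begin{lemma}\label{lem:prod}
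Under \eqref{A}, $|\chi|_s+|v\phi|_s\le C$.
\end{lemma}

\begin{proof}
Let $f^{[l]}$ be the de la Vall\'ee Poussin mean of $f$. It has degree at most $2l$ and satisfies $\|f^{[l]}\|_\infty\le3\|f\|_\infty$. Its coefficients are those of $f$ times factors in $[0,1]$, equal to $1$ for $p\le l$. For $f,g\in\{\phi,v\}$, it follows that
$$\sum_{p>4l}\theta_p(fg)^2\le\|fg-f^{[l]}g^{[l]}\|_2^2\le C\sum_{p>l}\big(\theta_p(f)^2+\theta_p(g)^2\big).$$
Multiply by $l^{2s-1}$ and sum over $l\ge1$.
\end{proof}

A superscript star marks a quantity recomputed after replacing $U_1$ by an independent copy. For $i,j\ge2$, let $d_{ij}=K(T_i,T_j)-K(T_i^*,T_j^*)$, and set
$$\Xi(f)=\sum_{j\ge2}\big(|K(T_1,T_j)|f_{1j}+|K(T_1^*,T_j^*)|f_{1j}^*\big)+\sum_{i,j\ge2}|d_{ij}|f_{ij}.$$
Then $|B(f)-B^*(f)|\le\Xi(f)/n^2$.

\begin{lemma}\label{lem:rank}
Let $1\le m\le n$ and $f\in L^2[0,1]$.
\begin{enumerate}
\item[(i)] $\E\big(|K(T_1,T_2)|f_{12}\big)\le C\mathcal E(f)$, $\ |\E B(f)-q(f)|\le C\frac mn\mathcal E(f)$ and $\E\,\Xi(f)\le Cn\,\mathcal E(f)$.
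\item[(ii)] $|d_{ij}|\le Cm^2/n$, $\ \sum_j|d_{ij}|\le Cm$, $\ \sum_i|d_{ii}|\le Cm$ and $\sum_{i,j}|d_{ij}|\le Cn$.
\item[(iii)] $\var B(f)\le C\|f\|_\infty^2\mathcal E(f)/n$ and $|\cov(\sum_i\chi(U_i),B(f))|\le C\mathcal E(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $U_i=u<U_j=u'$. Each of the two terms of $K(T_i,T_j)$ can be written $\lambda(Z)$, and the matching term of $K(u,u')$ is then $\lambda(z)$, where
$$Z=\frac1n\Big(a+\sum_{h\ne i,j}\zeta_h\Big),\qquad a\in\{1,2\},$$
and the $\zeta_h\in\{0,1,2\}$ are iid with mean $z\in[u'-u,1]$. Indeed, for $Z=T_j-T_i$ take $\zeta_h=1_{u<U_h<u'}$. If $u+u'\le1$, take $Z=T_i+T_j$ and $\zeta_h=1_{U_h<u}+1_{U_h<u'}$. Otherwise take $Z=2-T_i-T_j$ and $\zeta_h=1_{U_h>u}+1_{U_h>u'}$.

We have $|\E Z-z|\le2/n$. For each $b\ge2$, Rosenthal's inequality gives
$$\E\big(m|Z-z|\big)^b\le C_b\Big(\frac mn(1+mz)\Big)^{b/2}.$$
Let $\Lambda_l$ be the supremum of $|\lambda^{(l)}(y)|$ over $|y-z|\le|Z-z|+2/n$. By \eqref{eq:ker}, $\Lambda_l\le Cm^{l+1}(1+mz)^{-10}(1+m|Z-z|)^{10}$. Hence
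$$\E\Lambda_l\le Cm^{l+1}(1+mz)^{-5},\qquad \E\big(\Lambda_2(Z-z)^2\big)\le C\frac mn\,\omega(z).$$
So $\E|\lambda(Z)|\le C\omega(z)$ and, by Taylor's formula, $|\E\lambda(Z)-\lambda(z)|\le C\frac mn\omega(z)$. If $i,j\ge2$, then
$$|\lambda(Z)-\lambda(Z^*)|\le\frac{\zeta_1+\zeta_1^*}n\sup_{0\le y\le2/n}|\lambda'(Z-\zeta_1/n+y)|.$$
The two factors are independent, so the expectation is at most $2zn^{-1}\E\Lambda_1\le C\omega(z)/n$. Since $\omega(z)\le\omega(u'-u)$, the three claims follow by integration against $(f(u)-f(u'))^2$ and summation over the pairs.

(ii) The ranks of the points between $U_1$ and $U_1^*$ all move by one unit in the same direction, and those of the other points $U_i$, $i\ge2$, are unchanged. Let $I_{ij}$ indicate that exactly one of $U_i,U_j$ lies between $U_1$ and $U_1^*$. By \eqref{eq:ker},
$$|d_{ij}|\le C\frac mn\big(I_{ij}\,\omega(T_i-T_j)+\omega(\|T_i+T_j\|)\big),$$
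which gives the first three bounds. At most $4\ell$ pairs satisfy $I_{ij}=1$ and $n|T_i-T_j|=\ell$, and at most $2\ell$ satisfy $n\|T_i+T_j\|=\ell$. Thus $\sum|d_{ij}|\le C\frac mn\sum_\ell\ell\,\omega(\ell/n)\le Cn$.

(iii) We have $|B(f)-B^*(f)|\le C\|f\|_\infty^2/n$ by (ii), and $\E|B(f)-B^*(f)|\le C\mathcal E(f)/n$ by (i). It remains to use the Efron--Stein inequality $\var B(f)\le\frac n2\E(B(f)-B^*(f))^2$, and to note that the covariance equals $n\,\E\big(\chi(U_1)(B(f)-B^*(f))\big)$.
\end{proof}

\begin{lemma}\label{lem:B}
Assume \eqref{A} and \eqref{B}. For $f\in\{\phi,v\phi\}$,
$$\E B(f)=q(f)+o(m^{-2s}+n^{-1})=O(m^{-2s}+n^{-1})=o(m/n).$$
Moreover, $\var B(\phi)=o(m/n^2)$ and $\cov(\sum_i\chi(U_i),B(\phi))=o(m/n)$.
\end{lemma}

\begin{proof}
Put $b=m^{-2s}$, which is $o(m/n)$ by \eqref{B}. Lemma \ref{lem:prod} and \eqref{eq:E} give $q(f)\le Cb$ and $\mathcal E(f)\le Cm^{-2\min(s,1)}$. Lemma \ref{lem:rank} then proves the first claim, and also the other two if $s\le1$.

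Let $s>1$. Write $\phi=f+g$, where $f$ now collects the frequencies $p\le x_0m/2$. Both parts are bounded, $\|f'\|_2\le C$, $\mathcal E(g)\le C\|g\|_2^2\le Cb$ and $\|g'\|_2^2\le Cm^2b$. By Lemma \ref{lem:rank}, $B(g)$ satisfies the two required bounds and $\E B(g)^2\le C(b+1/n)^2$. We are left with $F=B(\phi)-B(g)=B(f)+2B(f,g)$.

The matrix $I-W$ annihilates $(f(t_i))_i$. With $D=\max_i|U_{(i)}-t_i|$, this gives
$$B(f)\le\frac1n\sum_i\big(f(U_{(i)})-f(t_i)\big)^2\le\frac Dn\sum_i\int_0^1 1_{|u-t_i|\le D}\,f'(u)^2du\le CD\Big(D+\frac1n\Big).$$
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\E B(f)^2\le Cn^{-2}$. Since $B(f,g)^2\le B(f)B(g)$, we get $\E F^2\le C(b+1/n)/n=o(m/n^2)$.

For the covariance, let $\Psi(u)=\int_0^u\chi$, which vanishes at $0$ and $1$. The variable $F$ is an absolutely continuous function of each $U_i$. Integration by parts gives
$$\cov\Big(\sum_i\chi(U_i),F\Big)=-\E\sum_i\Psi(U_i)\frac{\partial F}{\partial U_i}=-2\,\E B(\Psi f',\phi)-2\,\E B(\Psi g',f).$$
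Split the sine series of $\Psi$ as $\Psi_1+\Psi_2$ at frequency $x_0m/2$. Then $\Psi_1f'$ is a cosine polynomial of degree at most $x_0m$, and $\|\Psi_2\|_\infty^2\le Cb$ by Lemma \ref{lem:prod}. So $q(\Psi f')=q(\Psi_2f')\le Cb$, and Lemma \ref{lem:rank}(i) gives $\E B(\Psi f')\le Cm/n$. As $q(f)=0$, it also gives $\E B(f)\le C/(nm)$. Finally, $\E B(\phi)=o(m/n)$ and $\E B(\Psi g')\le\|\Psi g'\|_2^2\le Cm^2b$. By the Cauchy--Schwarz inequality, the covariance is $o(m/n)+O(\sqrt{bm/n})=o(m/n)$.
\end{proof}

\begin{lemma}\label{lem:N}
Assume \eqref{A}, let $1\le m\le n$ and $J=n^{-1}\big(1+\sum_{i<n}(\bs\phi_{i+1}-\bs\phi_i)^2\big)$. Then $\|N\|_{op}\le Cm/n$,
$$|\langle\bs\phi,N\bs\phi\rangle_n|\le C\frac mnJ\quad\text{and}\quad\|N\bs\phi\|_n^2\le C\frac{m^2}{n^2}J .$$
Moreover, $\E J\le Cn^{-\min(2s,1)}$ and $\E J^2=o(1/n)$.
\end{lemma}

\begin{proof}
Write $W_i=W_{ii}=(\lambda(0)+\lambda(2t_i))/n$. By \eqref{eq:ker},
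\begin{equation}\label{eq:diag}
\max_i|W_i|+\sum_i|W_{i+1}-W_i|\le Cm/n .
\end{equation}
This bounds $\|N\|_{op}$. The second bound follows from the identity $2y_i(y_{i+1}-y_i)=y_{i+1}^2-y_i^2-(y_{i+1}-y_i)^2$ and a summation by parts. The third follows from
$$2(Ny)_i=W_i(y_{i+1}-y_i)+W_{i-1}(y_{i-1}-y_i)+(W_{i-1}-W_i)y_i .$$
Two sample points at distance $t$ are consecutive with probability $(1-t)^{n-2}\le C(1+nt)^{-4}$. The bound on $\E J$ is thus a consequence of \eqref{eq:E} with $m=n$. Deleting one point changes the sum in $J$ by at most the sum of the adjacent squared increments. The Efron--Stein inequality then gives $\var(nJ)\le C\,\E(nJ)$. So $\E J^2\le(\E J)^2+C\,\E J/n$, which is $o(1/n)$ because $s>1/4$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:incl}}

If $\E X^2<\infty$, then $|Q(u)|\le C\min(u,1-u)^{-1/2}$. For $f\in\{\phi,v\}$ and $0<t\le a\le1/4$, the left side of \eqref{eq:par} is at most
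$$Ca+C\int_a^{1-2a}\big(Q(u+t)-Q(u)\big)du\le Ca+Ct\big(Q(1-a)-Q(a)\big).$$
This is $O(t^{2/3})$ for $a=t^{2/3}$. If $X$ is bounded, it is $O(t)$ for $a=t$. Integrating \eqref{eq:par} against $t^{-1-2s}dt$ on $(0,1)$ proves the first two claims. In the third case, $Q$ is Lipschitz. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:equal}}

We have
$$(n-\ell)\,\E(\widehat\eta^{(\ell)}|\mathcal F_n)=n\|\bs\phi\|_n^2-\frac12\sum_{i\le\ell}(\bs\phi_i^2+\bs\phi_{n+1-i}^2)-\frac12\sum_{i\le n-\ell}(\bs\phi_{i+\ell}-\bs\phi_i)^2 .$$
A sum of $\ell$ uniform spacings is $O(\ell/n)$ in $L^4$. Hence, for $k\le\sqrt n$,
$$\E(\widehat\eta^{(k)}_{\rm av}|\mathcal F_n)-\eta=\frac1n\sum_i\chi(U_i)+\frac{(k+1)c_\phi}{2n}+O_{L^2}(kn^{-3/2}).$$
The second moment of this variable, times $n$, is $\var(\Phi^2(X))+c_\phi^2k^2/(4n)+O(k/n)$.

Now use \eqref{eq:cv} with $A_{i,i\pm\ell}=n/(2k(n-\ell))$ for $1\le\ell\le k$, the other entries being zero. The coordinates of $A\bs\phi$ are bounded, and $(A\bs\phi)_i=\bs\phi_i+O_{L^2}(k/n)$ for $k<i\le n-k$. The two terms of \eqref{eq:cv} thus have expectations $4\,\E(\Phi^2(X)V(X))+O(k/n)$ and $k^{-1}(\E V^2(X)+O(k/n))$. \hfill$\square$

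\subsection*{Proof of Proposition \ref{prop:exp}}

Put $x=(I-W-N)\bs\phi$. Then
\begin{equation}\label{eq:dec}
\widehat\eta_m-\eta=\frac1n\sum_i\psi_i-B(\phi)+\langle\bs\phi,N\bs\phi\rangle_n-2\langle x,\bs\varepsilon\rangle_n+\langle\bs\varepsilon,A\bs\varepsilon\rangle_n .
\end{equation}
By Lemma \ref{lem:N}, the term $\langle\bs\phi,N\bs\phi\rangle_n$ has mean $o(m^{-2s}+n^{-1})$ and $L^2$ norm $o(mn^{-3/2})$. With Lemma \ref{lem:B}, this proves \eqref{eq:bias} and
$$n\var\big(\E(\widehat\eta_m|\mathcal F_n)\big)=\var(\Phi^2(X))+o(m/n).$$
Next, $\E\|x\|_n^2\le2\,\E B(\phi)+2\,\E\|N\bs\phi\|_n^2=o(m/n)$, and $\|N\|_F^2\le Cm^2/n=o(m)$. The last two terms of \eqref{eq:dec} therefore have second moments $O(m/n^2)$, and \eqref{eq:lin} follows.

It remains to take the expectation of \eqref{eq:cv}. Since $A\bs\phi=\bs\phi-x$, its first term is
$$4\langle\bs{v\phi},\bs\phi\rangle_n-8B(v\phi,\phi)+8\langle\bs{v\phi},N\bs\phi\rangle_n+O(\|x\|_n^2).$$
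By Lemmas \ref{lem:B} and \ref{lem:N} and the Cauchy--Schwarz inequality, it has expectation $4\,\E(\Phi^2(X)V(X))+o(m/n)$. In the second term, replacing $A$ by $W$ costs $o(m/n)$, and
$$\sum_{i,j}W_{ij}^2\bs v_i\bs v_j=\sum_i(W^2)_{ii}\bs v_i^2-\frac12\sum_{i,j}W_{ij}^2(\bs v_i-\bs v_j)^2 .$$
As $|K|\le Cm$, the last sum has expectation at most $Cm\,\mathcal E(v)=o(m)$ by Lemma \ref{lem:rank}(i). The matrix $W^2$ corresponds to the window $w^2$. If $\lambda_2$ is the associated kernel, then $(W^2)_{ii}=(\lambda_2(0)+\lambda_2(2t_i))/n$, with $\lambda_2(0)=m\int_0^1w^2+O(1)$ and $\sum_i|\lambda_2(2t_i)|\le Cn$. The first sum thus has expectation $m\,\E V^2(X)\int_0^1w^2+O(1)$, which proves \eqref{eq:var}. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:main}}

Write $\beta=\beta_n$ and $\mathcal V=\mathcal V_n(\beta)$, and fix a small $\alpha>0$.

\medskip\noindent\textit{Upper bound.} Let $F:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$, equal to $1$ near $1$, with $0\le F'\le1+\alpha$. The window $w(x)=F(1-|x|^{2s})$ satisfies $1-w(x)\le(1+\alpha)|x|^{2s}$ and $\int_0^1w^2\le(1+\alpha)^2\kappa_s$. Define $m$ by $(1+2\alpha)L^2(\pi m)^{-2s}=2\beta$, so that \eqref{B} holds. For large $n$,
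$$0\le q(\phi)=q(\phi-\phi_0)\le2\beta'\ \text{ on }\mathcal P,\qquad\text{where }\beta'=\frac{1+\alpha}{1+2\alpha}\,\beta .$$
By \eqref{eq:bias}, the bias of $\widehat\eta_m+\beta'$ is at most $\beta'+o(\beta)\le\beta$ in absolute value. By \eqref{eq:var}, its excess variance is at most $(1+O(\alpha)+o(1))\mathcal V$.

\medskip
The lower bound combines a second order Bhattacharyya inequality \cite{Bha} with an averaging of van Trees type \cite{GL}. From now on, $m$ is defined by $L^2(\pi m)^{-2s}=2\beta$. Then $\mathcal V=2\kappa_s\tau^2m/n$, condition \eqref{B} holds, and $\beta=o(\mathcal V)$. Constants may depend on $\alpha$, and $n$ is large.

\medskip\noindent\textit{A submodel.} On $[0,1]$, the function $\gamma_*(x)=4s(1-x^{2s})/\kappa_s$ satisfies
$$\int x^{2s}\gamma_*=1,\qquad\int\gamma_*=4s+1,\qquad\int\gamma_*^2=16s^2/\kappa_s .$$
Choose a smooth $\gamma$ with compact support in $(0,1)$, such that $0\le\gamma\le\gamma_*$ and $\int\gamma>4s+1-\alpha$. Choose $L'<L$ with $L'^2>L^2\int x^{2s}\gamma$. Let $\bar v=v_0+r'$ and $\bar\tau^2=\int\bar v^2$, where $r'\in(0,r)$ is so close to $r$ that $\int\gamma^2/\bar\tau^2<\int\gamma_*^2/\tau^2$. Set
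$$\gamma_p=\frac{2\beta}{\bar\tau^2m}\gamma(p/m),\qquad\xi_z=\bar v\sum_pz_p\sqrt{\gamma_p}\,e_p,$$
where $z$ is indexed by the $p$ with $\gamma_p>0$. These $p$ are of order $m$, and $\bar v$ is a fixed cosine polynomial. So $\|\bar ve_p\|_2^2=\bar\tau^2$, and the frequencies of $\bar ve_p$ are $p+O(1)$. The set
$$\mathcal Z=\{z:\ |\xi_z|_s\le L',\ \|\xi_z\|_\infty\le r/2\}$$
is compact, and $\|\xi_z\|_2^2\le C\beta$ on it.

Let $\Phi_t=\phi_0e^{2t\bar v}$, and let $f_t$ be the density on $[0,1]$ proportional to $\exp(\int_0^t\Phi_y^2\,dy)$. Under $P_{t,z}$, let $X$ have density $f_t$, and let $Y$ given $X$ be Gaussian with mean $(\Phi_t+\xi_z)(X)$ and variance $\bar v(X)$.

The quantile function $Q_t$ of $f_t$ extends to an odd diffeomorphism of $\mathbb R$, with $Q_t-\mathrm{id}$ being $2$-periodic and $O(t)$ in every $C^l$ norm. For the norm $(\theta_0(\cdot)^2+|\cdot|_s^2)^{1/2}$, composition with $Q_t$ therefore has operator norm at most $1+O(t)$. This follows from the chain rule when $s$ is an integer, and from interpolation between weighted $\ell^2$ spaces otherwise. Under $P_{t,z}$ we have $\phi=(\Phi_t+\xi_z)\circ Q_t$ and $v=\bar v\circ Q_t$. Hence there is $t_0>0$, independent of $n$, such that $P_{t,z}\in\mathcal P$ for all $(t,z)\in[0,t_0]\times\mathcal Z$.

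\medskip\noindent\textit{A pointwise inequality.} Let $T$ be an estimator, which we may assume square integrable under $P_{0,0}$. The likelihood ratio $\mathcal L$ of the sample with respect to $P_{0,0}$ is a smooth function of $(t,z)$ with values in $L^2$. So $\mu(t,z)=\E T$ and the bias $b=\mu-\eta$ are smooth. Denoting by $\Delta$ the Laplacian in $z$, we have $\partial_t\mu=\cov(T,H_1)$ and $\Delta\mu=\cov(T,H_2)$, where
$$H_1=\frac{\partial_t\mathcal L}{\mathcal L}=\sum_ih_i,\qquad h_i=2\Phi_t(X_i)\varepsilon_i+\Phi_t^2(X_i)-\int\Phi_t^2f_t,$$
$$H_2=\frac{\Delta\mathcal L}{\mathcal L}=\zeta^\top G\zeta-\operatorname{tr}G,\qquad G_{ij}=\sqrt{\bar v(X_i)\bar v(X_j)}\sum_p\gamma_pe_p(X_i)e_p(X_j).$$
Here the $\zeta_i=\varepsilon_i/\sqrt{\bar v(X_i)}$ are standard Gaussian and independent of the inputs. Thus $H_1$ and $H_2$ are uncorrelated, and $\var H_2=2\,\E\|G\|_F^2$. Using $2\gamma_p\gamma_{p'}\le\gamma_p^2+\gamma_{p'}^2$,
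$$\E G_{12}^2\le\|f_t\|_\infty^2\sum_{p,p'}\gamma_p\gamma_{p'}\Big(\int\bar ve_pe_{p'}\Big)^2\le\|f_t\|_\infty^2\,\bar\tau^2\sum_p\gamma_p^2,$$
while $G_{11}\le C\beta$. After decreasing $t_0$ if necessary, we obtain
$$\var H_2\le\frac{8n^2\beta^2}{\bar\tau^2m}\Big(\|f_t\|_\infty^2\int\gamma^2+o(1)\Big)\le\frac{n(16s\beta)^2}{\mathcal V},$$
as well as
\begin{equation}\label{eq:lap}
\frac12\Delta\eta=\sum_p\gamma_p\int\bar v^2e_p^2f_t\ \ge\ 2\beta(4s+1-\alpha).
\end{equation}
Expanding the inequality $\var(T-H_1/n)\ge\cov(T,H_2)^2/\var H_2$ gives
$$n\var T\ge2\partial_t\mu-\E h_1^2+n(\Delta\mu)^2/\var H_2 .$$
Direct differentiation shows that $\partial_t\eta=\E(\psi_1h_1)$. Hence $2\partial_t\eta-\E h_1^2=\so-\E(\psi_1-h_1)^2$, and $\E(\psi_1-h_1)^2\le C\|\xi_z\|_2^2\le C\beta$. Therefore, on $[0,t_0]\times\mathcal Z$,
\begin{equation}\label{eq:point}
n\var T-\so\ \ge\ 2\partial_tb+\mathcal V\Big(\frac{\Delta\mu}{16s\beta}\Big)^2-C\beta .
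\end{equation}

\medskip\noindent\textit{Averaging.} Let $z(y)$ be a standard Brownian motion started at $0$, and let $\varsigma$ be its exit time from $\mathcal Z$. We first check that $\mathbb P(\varsigma\le1)\to0$. The quadratic form $z\mapsto|\xi_z|_s^2$ has operator norm $O(1/m)$, and its trace $\vartheta$ tends to $L^2\int x^{2s}\gamma<L'^2$. So the martingale $|\xi_{z(y)}|_s^2-y\vartheta$ has variance $O(1/m)$ at $y=1$. Next, $\xi_z^2$ is a cosine polynomial of degree $O(m)$, so the submartingale $\|\xi_{z(y)}\|_\infty$ satisfies
$$\E\|\xi_{z(1)}\|_\infty^4\le Cm\,\E\int\xi_{z(1)}^4\le Cm\beta^2=O(m^{1-4s})=o(1).$$
Doob's inequality, applied to both processes, proves the claim.

Let $t$ be independent of $z(\cdot)$, with density $2t_0^{-1}\sin^2(\pi t/t_0)$ on $[0,t_0]$. For a function $g(t,z)$, denote by $[g]_y$ the expectation of $g(t,z(y\wedge\varsigma))$. Integration by parts in $t$ and the Cauchy--Schwarz inequality give
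\begin{equation}\label{eq:vt}
|[\partial_tb]_y|\le C\,[b^2]_y^{1/2}.
\end{equation}
Define
$$a_1=\sup_{y\le1}\frac{[b^2]_y^{1/2}}\beta,\qquad a_2=\sup_{y\le1}\frac{[(\Delta\mu)^2]_y^{1/2}}{16s\beta}.$$
Dynkin's formula reads $[g]_1-[g]_0=\frac12\E\int_0^{1\wedge\varsigma}\Delta g(t,z(y))\,dy$. It gives $[\mu]_1-[\mu]_0\le8s\beta a_2$ and, by \eqref{eq:lap}, $[\eta]_1-[\eta]_0\ge2\beta(4s+1-2\alpha)$. Since $|[b]_1-[b]_0|\le2\beta a_1$, we conclude that
\begin{equation}\label{eq:trade}
a_1+4s\,a_2\ge4s+1-2\alpha .
\end{equation}
No constraint on the bias has been used so far. If $|b|\le\beta$, then $a_1\le1$, hence $a_2\ge1-2\alpha$. Averaging \eqref{eq:point} and using \eqref{eq:vt}, we get
$$\sup_{\mathcal P}\big(n\var T-\so\big)\ge(1-2\alpha)^2\mathcal V-C\beta .$$
As $\beta=o(\mathcal V)$ and $\alpha$ is arbitrary, the theorem follows. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor}}

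Let $\beta$ solve $\mathcal V_n(\beta)=4sn\beta^2$. It has order $n^{-4s/(4s+1)}$, which is in the range of Theorem \ref{th:main} because $s>1/4$. Moreover $(4s+1)n\beta^2=C_*n^{-(4s-1)/(4s+1)}$. Adding the squared bias to the variance gives the upper bound.

For any $T$, add $nb^2$ to both sides of \eqref{eq:point} and average. By \eqref{eq:vt}, $2|[\partial_tb]_y|\le\alpha n[b^2]_y+C/n$. Hence
$$\mathcal R_n(T,\mathcal P)\ge(1-\alpha)\,n\beta^2\max(a_1^2,4sa_2^2)-o(n\beta^2).$$
The maximum is at least $\frac12(a_1^2+4sa_2^2)\ge\frac12(a_1+4sa_2)^2/(4s+1)$, and \eqref{eq:trade} concludes. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:adapt}}

Let $\bar m$ be the least element of $\mathcal M$ such that $\bar m^{-2s}\le\alpha\delta_{\bar m}$, for a small constant $\alpha$ chosen below. It has order $(n^2/\log n)^{1/(4s+1)}$, so it satisfies \eqref{B}, and $n\delta_{\bar m}^2$ has order $\rho_n(s)$. With $h_m(x)=x\,w(x/\delta_m)$,
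$$\widetilde\eta=\widehat\eta_{\bar m}-R_1+R_2,\qquad R_1=\sum_{m\le\bar m}h_m(D_m),\qquad R_2=\sum_{m>\bar m}\big(D_m-h_m(D_m)\big),$$
and $|R_1|\le C\delta_{\bar m}$. We shall prove that, for $m\in\mathcal M$,
\begin{align}
\mathbb P(|D_m|>x_0\delta_m)&\le Cn^{-8}&&\text{if }m>\bar m,\label{eq:hi}\\
n\,\big|\E\big(\psi_1h_m(D_m)\big)\big|&\le Ca_m,\quad a_m:=m^{-2s}+m/n,&&\text{if }m\le\bar m.\label{eq:lo}
\end{align}
Since $|D_m|\le C\|\bs Y\|_n^2$ is bounded in $L^4$, \eqref{eq:hi} shows that $R_2$ is $O(n^{-2}\log n)$ in $L^2$, which is negligible. Expanding the square and applying Proposition \ref{prop:exp} to $\widehat\eta_{\bar m}$, we then get
$$n\,\E(\widetilde\eta-\eta)^2\le\so+C\rho_n(s)+2n|\E(\psi_1R_1)|.$$
By \eqref{eq:lo}, the last term is at most $C(m_0^{-2s}+\bar m/n)$. This is $O(\rho_n(s))$ because $4s/5>(4s-1)/(4s+1)$.

In the next two steps, we write $D_m=\langle\bs Y,\widetilde A\bs Y\rangle_n$, where $\widetilde A$ is the difference of the matrices $A$ for $m$ and $m/2$. It has zero diagonal, $\|\widetilde A\|_F^2\le Cm$ and $\|\widetilde A\|_{op}\le C$, with constants depending only on $w$.

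\medskip\noindent\textit{Proof of \eqref{eq:hi}.} Let $B^+(f)=n^{-2}\sum_{i,j}\omega(T_i-T_j)f_{ij}$. By \eqref{eq:ker} and Lemma \ref{lem:N},
\begin{equation}\label{eq:plus}
|\langle\bs\phi,\widetilde A\bs\phi\rangle_n|+\|\widetilde A\bs\phi\|_n^2\le C\big(B^+(\phi)+1/n\big).
\end{equation}
Split $\phi=f+g$ with $f=\phi^{[\lceil m\rceil]}$. Then $g$ is bounded, $\|g\|_2^2\le Cm^{-2s}$ and $\|f'\|_2^2\le Cm^{2-2s}$. As $n/m\ge\log^2n$, Chernoff's bound shows that, with probability $1-O(n^{-8})$,
$$\|\bs g\|_n^2\le2\|g\|_2^2+C\frac{\log n}n\quad\text{and}\quad U_{(i+\ell)}-U_{(i)}\le\frac{2\ell}n+\frac1m\ \text{ for all }i,\ell .$$
We always have $B^+(g)\le C\|\bs g\|_n^2$. On the above event, the Cauchy--Schwarz inequality gives
$$B^+(f)\le\frac2{n^2}\sum_\ell\omega(\ell/n)\Big(\frac{2\ell}n+\frac1m\Big)\ell\,\|f'\|_2^2\le Cm^{-2s}.$$
So \eqref{eq:plus} is at most $C(\alpha\delta_m+n^{-1}\log n)\le x_0\delta_m/3$, for small $\alpha$ and large $n$. Given $\mathcal F_n$, the sub-Gaussian variable $2\langle\widetilde A\bs\phi,\bs\varepsilon\rangle_n$ then exceeds $x_0\delta_m/3$ in absolute value with probability at most $2e^{-n\delta_m/C}$. Finally, the Hanson--Wright inequality \cite{RV} states that, for an absolute constant $c_0>0$,
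$$\mathbb P\big(|\bs\varepsilon^\top\widetilde A\bs\varepsilon|>x\,\big|\,\mathcal F_n\big)\le2\exp\Big(-c_0\min\Big(\frac{x^2}{\nu^2\|\widetilde A\|_F^2},\frac x{\nu\|\widetilde A\|_{op}}\Big)\Big).$$
For $x=nx_0\delta_m/3$, this is $O(n^{-8})$ once $c$ is large enough in terms of $w$.

\medskip\noindent\textit{Proof of \eqref{eq:lo}.} For $f\in\{\phi,v\phi\}$ we have $\mathcal E(f)\le Cm^{-2s}$. Lemmas \ref{lem:rank}(i) and \ref{lem:N} then give $\E\|\widetilde A\bs f\|_n^2+\E|\langle\bs{v\phi},\widetilde A\bs\phi\rangle_n|\le Ca_m$. Consequently,
\begin{equation}\label{eq:am}
\E\|\widetilde A\bs Y\|_n^2\le Ca_m,\qquad\E|\langle\bs{v\phi},\widetilde A\bs Y\rangle_n|\le C\big(a_m+\sqrt{a_m/n}\big)\le Ca_m .
\end{equation}
As $\widetilde A$ has zero diagonal, $D_m=D^\circ+\varepsilon_1G$, where $D^\circ$ and $G=\frac2n(\widetilde A\bs Y)_{\operatorname{rank}(U_1)}$ do not involve $\varepsilon_1$. We have $|h_m'|\le C$ and $|h_m''|\le C/\delta_m$. Expand $h_m$ around $D^\circ$, integrate in $\varepsilon_1$, and then replace $h_m'(D^\circ)$ by $h_m'(D_m)$. This gives
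$$\E\big(\psi_1h_m(D_m)\big)=\E\big(\chi(U_1)h_m(D^\circ)\big)+2\,\E\big((v\phi)(U_1)Gh_m'(D_m)\big)+O(\E G^2/\delta_m).$$
By exchangeability, the second term equals $\frac4n\E\big(h_m'(D_m)\langle\bs{v\phi},\widetilde A\bs Y\rangle_n\big)$, and $\E G^2=4n^{-2}\E\|\widetilde A\bs Y\|_n^2$. By \eqref{eq:am}, the last two terms are thus $O(a_m/n)$.

Since $\chi(U_1)$ is centered, the first term is at most $C\,\E|D^\circ-D^{\circ*}|$ in absolute value. Set $\varepsilon_1=0$. Then $D^\circ$ is the difference between the values for $m$ and $m/2$ of
$$-B(\phi)-2\langle(I-W)\bs\phi,\bs\varepsilon\rangle_n+\langle\bs\varepsilon,W\bs\varepsilon\rangle_n+\langle\bs Y,N\bs Y\rangle_n .$$
We check that resampling $U_1$ changes each of these four terms by $O(a_m/n)$ in $L^1$.
\begin{itemize}
\item For the first term, this is Lemma \ref{lem:rank}(i).
\item The second term is $-2n^{-2}\sum_{i\ge2}\varepsilon_i\sum_jK(T_i,T_j)(\phi(U_i)-\phi(U_j))$. Use $|K|\le Cm$, $\sum_j|d_{ij}|\le Cm$ and the Cauchy--Schwarz inequality. The change has second moment at most $Cmn^{-4}\E\,\Xi(\phi)\le Cm^{1-2s}n^{-3}\le C(a_m/n)^2$.
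\item The third term changes by $n^{-2}\sum_{i,j\ge2}d_{ij}\varepsilon_i\varepsilon_j$. This is $O(m/n^2)$ in $L^1$, because $\sum_i|d_{ii}|\le Cm$ and $\sum_{i,j}d_{ij}^2\le Cm^2$ by Lemma \ref{lem:rank}(ii).
\item In the fourth term, all but a bounded number of consecutive pairs remain consecutive, with an index shifted by at most one. By \eqref{eq:diag}, the change is $O(m/n^2)$ in $L^1$.
\end{itemize}
This proves \eqref{eq:lo} and the first part of the theorem.

\medskip\noindent\textit{The logarithm is necessary.} We use a chi-square argument as in \cite{EL}. Let $X$ be uniform, and let $Y$ given $X$ be Gaussian with mean $\xi(X)$ and constant variance $\sigma^2=\min(\nu,M)$. Take $m=\lceil(n^2/\log n)^{1/(4s+1)}\rceil$ and a smooth $g$ with compact support in $(0,1)$ and $\|g\|_2=1$. For $z\in\{-1,1\}^m$, let
$$\xi_z(u)=\alpha m^{-s}\sum_{j=1}^mz_j\,g(mu-j+1).$$
Since $|\xi_z|_s\le\|\xi_z\|_2^{1-s}\|\xi_z'\|_2^s\le C\alpha$, these models belong to $\mathcal Q_s$ for small $\alpha$. They share the value $\eta_1=\alpha^2m^{-2s}$ of $\eta$. Moreover $n\eta_1^2$ has order $\rho_n(s)$, and $\so\le C\eta_1=o(n\eta_1^2)$.

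The model $\xi=0$ belongs to $\mathcal Q_{s'}$ and has $\eta=\so=0$, so $\E_0T_n^2\le C\rho_n(s')/n$. Let $\mathcal L$ be the likelihood ratio, with respect to this model, of the uniform mixture over $z$. For independent uniform $z$ and $\tilde z$,
$$\E_0\mathcal L^2=\E\Big(\int e^{\xi_z\xi_{\tilde z}/\sigma^2}\Big)^n\le\E\exp\Big(\frac n{\sigma^2}\int\xi_z\xi_{\tilde z}+Cnm^{-4s}\Big)\le Cn^{\alpha^4/(2\sigma^4)} .$$
The ratio $\rho_n(s')/\rho_n(s)$ decays polynomially. So, for small $\alpha$, the Cauchy--Schwarz inequality gives $\E_0(\mathcal LT_n)=o(\eta_1)$. The bias of $T_n$ is then at least $(1-o(1))\eta_1$ in absolute value for some $z$, and $\mathcal R_n(T_n,\mathcal Q_s)\ge(1-o(1))\,n\eta_1^2$. \hfill$\square$

\end{document}
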